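\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\D{\mathbf{D}}
\def\A{\mathbf{A}}
\def\M{\mathbf{M}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\e{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\Op{\operatorname{Op}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title[Morrey's problem for fractional Herglotz functionals]
{Morrey's problem for fractional Herglotz functionals of variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Herglotz problem for a scalar function of at least two
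variables, with a combined Caputo derivative of variable order in each
variable. For smooth orders satisfying a mild crossing condition, and
Lagrangians of quadratic growth, weak lower semicontinuity is shown to be
equivalent to a quasiconvexity condition that depends on the orders. Under
this condition, coercive problems with fixed final time have minimizers. We
then prove that the condition is not local, and that it cannot be tested on
sums of any fixed number of plane waves, provided that two of the derivatives
have different leading orders and non-exceptional phases. This is the case
whenever one derivative has a dominant side of nonconstant order. Morrey's
question thus has a negative answer in this setting already for scalar
functions of two variables.
\end{abstract}

\maketitle

\section{Introduction}

In Herglotz's principle, the quantity to be minimized is the final value of
the solution of a differential equation. This gives a variational description
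of dissipation, also for fields \cite{GGB}. Fractional derivatives were brought
into the principle in \cite{AM}, and Tavares, Almeida and Torres \cite{TAT} let
their orders vary. In the problem of \cite{TAT} with several independent
variables, one seeks a scalar function $x(t,s)$ that minimizes $z(T)$, where
\begin{equation}\label{herglotz}
\dot z(t)=\int_\Omega L\bigl(t,s,x,D_1x,\dots,D_dx,z(t)\bigr)\,ds,
\qquad z(a)=z_a,
\end{equation}
and $D_j$ combines a left and a right Caputo derivative in the $j$th variable.
Euler--Lagrange equations are derived in \cite{TAT}; see also \cite{book}. In
related problems, convexity makes such equations sufficient \cite{OT}. We ask
for which Lagrangians the direct method applies, and whether these can be
recognized by a condition of Legendre or Weierstrass type.

For ordinary gradients, weak lower semicontinuity is equivalent to Morrey's
quasiconvexity \cite{Morrey}, which for a scalar unknown is just convexity.
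Morrey's problem asks whether it suffices to test quasiconvexity on plane
waves. \v{S}ver\'ak \cite{Sverak} showed, with a sum of three waves, that it
does not when the unknown has at least three components. Kristensen
\cite{Kristensen} deduced that quasiconvexity is then not a local condition.
For $2\times2$ matrices the problem is, to our knowledge, still open; tests
with finitely many waves are studied in \cite{GT,SS}. Morrey's theorem extends
to differential constraints of constant rank \cite{FM} and to partial
derivatives of different integer orders \cite{Prosinski}. For the Riesz
fractional gradient and its finite-horizon version, the relevant condition is
again classical quasiconvexity, whatever the order \cite{CKS,KS}.

Problem \eqref{herglotz} behaves differently. Under the smoothness and growth
hypotheses of Section~\ref{sec:prelim}, lower semicontinuity is equivalent to
a Jensen inequality that depends on the orders and on the phases of the
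derivatives (Theorem~\ref{thm:lsc}). Our main results,
Theorems~\ref{thm:main} and~\ref{thm:nonlocal}, concern this inequality.
Suppose that at some regular point two derivatives have different leading
orders, and that their phases do not satisfy $|\theta_i|=|\theta_j|\le\pi/4$.
Then, for every $N$, there is a smooth Lagrangian that satisfies the inequality
for all sums of $N$ plane waves, and agrees near every point with a Lagrangian
giving a lower semicontinuous functional, while its own functional is not
lower semicontinuous. The unknown is scalar, and two independent variables
suffice for all $N$. We know of no result of this kind for classical gradients
in a fixed dimension.

The mechanism is dispersion. When the orders differ, a certain extremal
quadratic Lagrangian degenerates along a curve of frequencies, and a plane wave
stays near this curve only over a bounded range of scales. Sums of $N$ waves
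therefore have limited asymmetry, whereas arbitrarily asymmetric functions can
be built near the curve from Weyl sums. Both facts adapt ideas from the theory
of van der Corput sets \cite{KMF,Montgomery}. We do not settle Morrey's problem
for equal orders or exceptional phases in general. Example~\ref{ex:equal}
gives a negative answer for three left derivatives of the same constant order
greater than $1/2$.

\section{Preliminaries}\label{sec:prelim}

We fix the operators, the functional and the tools used later. The symbol
$\|\cdot\|$ denotes the $L^2$ norm, and $r_\pm=\max(\pm r,0)$.

\subsection{Partial derivatives of variable order}

Let $d\ge2$ and $P=\prod_{j=1}^d[a_j,b_j]=[a,b]\times\Omega$, with points
$y=(t,s)$.

\begin{definition}[See \cite{TAT}]
Given $\alpha_j,\beta_j:[a_j,b_j]^2\to(0,1)$ and
$\gamma^j\in[0,1]^2$, the combined Caputo derivative in the variable $y_j$ is
\begin{align*}
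D_jx(y_j)={}&\gamma_1^j\int_{a_j}^{y_j}
\frac{(y_j-\tau)^{-\alpha_j(y_j,\tau)}}{\Gamma(1-\alpha_j(y_j,\tau))}
\,\partial_jx(\tau)\,d\tau\\
&-\gamma_2^j\int_{y_j}^{b_j}
\frac{(\tau-y_j)^{-\beta_j(\tau,y_j)}}{\Gamma(1-\beta_j(\tau,y_j))}
\,\partial_jx(\tau)\,d\tau,
\end{align*}
the other variables being fixed. We write $\D=(D_1,\dots,D_d)$.
\end{definition}

Throughout, we assume for each $j$ that
\begin{enumerate}
\item $\alpha_j$ and $\beta_j$ are of class $C^\infty$, and $\gamma^j\ne(0,0)$;
\item if $\gamma_1^j\gamma_2^j>0$, then the boundary of
$\{\tau:\alpha_j(\tau,\tau)=\beta_j(\tau,\tau)\}$ has measure zero.
\end{enumerate}
An interior point of $P$ is \emph{regular} if none of its coordinates lies on
the corresponding boundary in (2). The regular points form an open set $P_0$
of full measure.

Freezing the orders on the diagonal gives the symbol
\[
\ell_j(y_j,\xi_j)=\gamma_1^j(i\xi_j)^{\alpha_j(y_j,y_j)}
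+\gamma_2^j(-i\xi_j)^{\beta_j(y_j,y_j)} .
\]
Its part of highest degree has the form
\begin{equation}\label{symbol}
m_j(\xi_j)=\kappa_j|\xi_j|^{\sigma_j}e^{i\theta_j\operatorname{sgn}\xi_j},
\qquad \kappa_j>0,\quad 0<\sigma_j<1,\quad |\theta_j|<\pi/2 .
\end{equation}
We call $\sigma_j$ the \emph{leading order} and $\theta_j$ the \emph{phase}.
The three parameters are smooth on $P_0$. If only one term of $\ell_j$
contributes to $m_j$, we say that $D_j$ has a \emph{dominant side}; then
$|\theta_j|=\pi\sigma_j/2$.

A \emph{frozen gradient} is a family $\M=(M_1,\dots,M_d)$ of Fourier
multipliers of the form \eqref{symbol}. The one obtained from $\D$ at $y$ is
denoted by $\M^y$. It has the Marchaud representation
\begin{equation}\label{marchaud}
M^y_j\phi=\int_\R\bigl(\phi-\phi(\cdot-\tau e_j)\bigr)\,\nu_j^y(\tau)\,d\tau,
\end{equation}
where $\nu_j^y$ is a nonnegative multiple of $|\tau|^{-1-\sigma_j}$ on each
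half-line. Trigonometric polynomials may have arbitrary frequencies in $\R^d$,
and $\av{\cdot}$ is the mean value over $\R^d$ of an almost periodic function.

\begin{definition}
A continuous function $f:\R^d\to\R$ is \emph{$\M$-quasiconvex} if
\begin{equation}\label{jensen}
\av{f(v+\M\phi)}\ge f(v)
\end{equation}
for all $v\in\R^d$ and all real trigonometric polynomials $\phi$. It is
\emph{$N$-wave convex} for $\M$ if \eqref{jensen} holds whenever the
frequencies of $\phi$ lie on at most $N$ lines through the origin.
\end{definition}

By approximation, the first condition extends to smooth periodic $\phi$, and
the second to sums of $N$ plane waves with arbitrary smooth periodic profiles.
For ordinary gradients, $1$-wave convexity is rank-one convexity. Dilating the
variables shows that neither condition depends on the $\kappa_j$.

We use pseudodifferential operators in one variable, with symbols in
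$S^m=S^m_{1,0}$, and the following facts
\cite[Section~18.1]{Hormander}, which are uniform on bounded sets of symbols.
If $p\in S^m$ and $q\in S^{m'}$, then $\Op(p)$ maps $H^{r+m}$ to $H^r$, and
$\Op(p)\Op(q)-\Op(pq)$ has symbol in $S^{m+m'-1}$. If $p\in S^1$ and
$\Re p\ge0$, then $\Re(\Op(p)u,u)\ge-C\|u\|^2$ (the sharp G\r{a}rding
inequality).

Choose $0<\sigma_*<\sigma^*<1$ with all orders strictly between them. Extend
the diagonal orders to smooth functions $\R\to(\sigma_*,\sigma^*)$, constant
near infinity. Fix an even $\varphi\in C_c^\infty(-2,2)$ with
$0\le\varphi\le1$ and $\varphi=1$ on $[-1,1]$. Put
$\tilde\ell_j=(1-\varphi(\xi_j))\ell_j+\varphi(\xi_j)$,
$A_j=\Op(\tilde\ell_j)$ and $\A=(A_1,\dots,A_d)$. The two terms of $\ell_j$
lie in a closed sector inside the right half-plane, so
\begin{equation}\label{hypo}
\begin{gathered}
\tilde\ell_j\in S^{\sigma^*},\qquad
\Re\tilde\ell_j\ge C^{-1}(1+|\xi_j|)^{\sigma_*},\\
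|\partial_{y_j}^k\partial_{\xi_j}^l\tilde\ell_j|
\le C_{kl}\,|\tilde\ell_j|\,(1+|\xi_j|)^{-l}\log^k(2+|\xi_j|).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:reduce}
For $u\in C_c^\infty(\operatorname{int}P)$, extended by zero,
\[
\|\D u-\A u\|_{L^2(P)}\le C\|u\|,\qquad
\|u\|_{H^{\sigma_*/2}(\R^d)}\le C\bigl(\|\D u\|_{L^2(P)}+\|u\|\bigr).
\]
The first estimate also holds with $\Op(\ell_j)$ in place of $A_j$.
\end{lemma}

\begin{proof}
The kernels of $D_j$ differ from those with the orders frozen on the diagonal
by a function that is $O(|y_j-\tau|^{1-\sigma^*})$ and has $\tau$-derivative
$O(|y_j-\tau|^{-\sigma^*})$. By integration by parts and Young's inequality,
$D_j-\Op(\ell_j)$ is bounded on $L^2(P)$. For $y_j\in[a_j,b_j]$, the symbol
$\ell_j-\tilde\ell_j$ is bounded and compactly supported, so it too defines a
bounded operator. Finally, \eqref{hypo} and the sharp G\r{a}rding inequality
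give $\|(1-\partial_j^2)^{\sigma_*/4}u\|^2\le C(A_ju,u)+C\|u\|^2$, and the
scalar product involves $A_ju$ only on $P$.
\end{proof}

\subsection{The Herglotz functional}

Let $W_0$ be the completion of $C_c^\infty(\operatorname{int}P)$ for the norm
$(\|u\|^2+\|\D u\|^2)^{1/2}$. By Lemma~\ref{lem:reduce}, $\D$ is closable and
$W_0$ embeds compactly in $L^2(P)$. Given $g\in C^1(P)$, the admissible
functions are those of $g+W_0$. They include all $C^1$ functions equal to $g$
on $\partial P$; for the others, the boundary condition is meant only in this
generalized sense.

The Lagrangian $L(y,x,v,z)$ is always assumed to be of class $C^1$, with
\begin{equation}\label{growth}
\begin{gathered}
L\ge-C(1+|z|),\qquad |\partial_yL|\le C(1+x^2+|v|^2+|z|),\\
|\partial_xL|+|\partial_vL|\le C(1+|x|+|v|),\qquad |\partial_zL|\le C .
\end{gathered}
\end{equation}
Then \eqref{herglotz} has a unique absolutely continuous solution $z[x]$ for
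each admissible $x$. Subtracting the equations for $\bar x$ and $x$, and
writing $z=z[x]$, we obtain
\begin{equation}\label{difference}
z[\bar x](T)-z(T)=\int_{(a,T)\times\Omega}\lambda(t)
\bigl[L(y,\bar x,\D\bar x,z)-L(y,x,\D x,z)\bigr]dy .
\end{equation}
The integrating factor $\lambda$ depends on $x$, $\bar x$ and $T$, but
$\lambda$, $1/\lambda$ and $|\dot\lambda|$ are bounded on $[a,b]$ by a constant
that does not.

\subsection{Exponential sums}

We need Weyl's inequality in the following form. It is
\cite[Proposition~4.3]{GreenTao}, written in the basis of monomials.

\begin{theorem}[Weyl]\label{thm:weyl}
For $m\ge1$ and $\eta>0$ there is an integer $C$ with this property. If
$\Phi(n)=\sum_{i\le m}c_in^i$ is real and
$\bigl|K^{-1}\sum_{n=1}^Ke^{2\pi i\Phi(n)}\bigr|>\eta$, then some integer
$1\le l\le C$ satisfies $\operatorname{dist}(lc_i,\Z)\le CK^{-i}$ for
$1\le i\le m$.
\end{theorem}

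\begin{corollary}\label{cor:weyl}
For $m,r\ge1$ and $\eta>0$ there is a finite set $\mathcal K\subset\R^r$ with
this property. If $\Phi$ is a real polynomial on $\R^r$ of degree at most $m$,
and the average of $e^{i\Phi}$ over $\mathcal K$ has modulus greater than
$\eta$, then every nonconstant coefficient of $\Phi$ is within $1/2$ of
$2\pi\Z$.
\end{corollary}

\begin{proof}
Take $C$ from Theorem~\ref{thm:weyl} for the degree $(m+1)^r$, put $Q=C!$, and
let $\mathcal K$ consist of the points
$Q^{-1}(n,n^{m+1},\dots,n^{(m+1)^{r-1}})$, $1\le n\le K$. Distinct monomials
become distinct powers of $n$. Since $l$ divides $Q$, each nonconstant
coefficient of $\Phi$ is within $2\pi CQ^m/K$ of $2\pi\Z$. Take $K$ large.
\end{proof}

\section{Lower semicontinuity and existence}

The orders cannot be frozen on a fixed neighbourhood, because
$|\xi|^{\sigma(y)-\sigma(y_0)}$ is far from $1$ at high frequencies. We
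therefore split the frequencies into blocks and freeze each block on its own
spatial scale.

\begin{proposition}\label{prop:key}
Let $E\subset P_0$ be compact. Suppose that $f(y,\cdot)$ vanishes for
$y\in\R^d\setminus E$, is $\M^y$-quasiconvex for $y\in E$, and that
\begin{equation}\label{lip}
|f(y,v)-f(y',v')|\le C(1+|v|+|v'|)|v-v'|+C(1+|v|^2)|y-y'| .
\end{equation}
If $u_k\in C_c^\infty(\operatorname{int}P)$ and $u_k\rightharpoonup0$ in $W_0$,
then $\liminf\int_Ef(y,\D u_k)\,dy\ge\int_Ef(y,0)\,dy$.
\end{proposition}

\begin{proof}
The functional $I(V)=\int f(y,V(y))\,dy$ is Lipschitz on bounded subsets of
$L^2$. Let $u=\chi u_k$, where $\chi\in C_c^\infty(\operatorname{int}P)$ equals
$1$ on $E$. The commutator $[\A,\chi]$ is bounded on $L^2$. By
Lemma~\ref{lem:reduce}, with norms on $\R^d$,
\[
\|\A u\|+\|u\|_{H^{\sigma_*/2}}\le C,\qquad \|u\|\to0,
\]
and it suffices to prove $\liminf I(\A u)\ge I(0)$.

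\emph{Step 1: freezing.} There is $\varrho\in(0,1)$ such that, for
$0<\e<1-\sigma^*$, for $|h|$ small depending on $\e$, and for Schwartz
functions $w$ with $\|w\|+\|\A w\|\le C$,
\begin{equation}\label{freeze}
\Bigl(\int_E|(\A w-\M^yw)(y+h)|^2dy\Bigr)^{1/2}
\le C_\e\bigl(|h|\,\|\A w\|_{H^\e}+\|w\|^\varrho\bigr).
\end{equation}
Indeed, in the variable $\tau=y_j+h_j$, the $j$th component has symbol
$\tilde\ell_j(\tau,\xi_j)-m_j(\tau-h_j,\xi_j)$, which we may cut off to a
compact set of regular $\tau$. There, $\ell_j-m_j$ either vanishes locally or
has degree lower than that of $m_j$ by at least a fixed amount $2\varrho$.
Moreover,
$|\tilde\ell_j(\tau',\xi_j)/\tilde\ell_j(\tau,\xi_j)|
\le C(1+|\xi_j|)^{C|\tau-\tau'|}$. By \eqref{hypo}, the symbol therefore equals
$(p_1+p_2)\tilde\ell_j$ plus a bounded function of compact support, with
$p_1=O(|h|)$ in $S^\e$ and $p_2=O(1)$ in $S^{-\varrho}$. Its operator is
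$\Op(p_1+p_2)A_j$ plus a bounded operator. This gives \eqref{freeze}, since
\[
\|(1-\partial_j^2)^{-\varrho/2}A_jw\|
\le\|A_jw\|^{1-\varrho}\|(1-\partial_j^2)^{-1/2}A_jw\|^\varrho
\le C\|w\|^\varrho .
\]

\emph{Step 2: one block.} Let $K$ be large, depending on $\e$, and suppose that
\begin{equation}\label{block}
\|V\|+\|\A w\|\le C,\quad \|\nabla V\|\le CK^2,\quad
\|\A w\|_{H^\e}\le CK,\quad \|w\|\le CK^{-6/\varrho}.
\end{equation}
We claim that
\begin{equation}\label{onestep}
I(V+\A w)\ge I(V)-C_\e/K .
\end{equation}
Let $Q=(-K^{-3},K^{-3})^d$. Choose $\eta\in C_c^\infty(Q)$ with $0\le\eta\le1$
and $|\nabla\eta|\le CK^5$, equal to $0$ within distance $K^{-5}$ of
$\partial Q$ and to $1$ at distance at least $3K^{-5}$. Let $\phi_y$ be the
periodic extension of $h\mapsto\eta(h)w(y+h)$, $h\in Q$. In this step, functions
of $(y,h)$ are measured in $L^2(E\times Q,\,dy\,dh/|Q|)$.

By \eqref{marchaud},
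\[
M_j^y\phi_y(h)-\eta(h)M_j^yw(y+h)
=\int_\R\bigl[\eta(h)w(y+h-\tau e_j)-\phi_y(h-\tau e_j)\bigr]\nu_j^y(\tau)\,d\tau .
\]
The bracket has norm at most $C\min(1,K^5|\tau|)\|w\|$, and
$\min(1,|\tau|)\sup_y\nu_j^y(\tau)$ is integrable. So the left side has norm at
most $CK^5\|w\|\le C/K$. The functions $(1-\eta(h))\A w(y+h)$ and
$V(y+h)-V(y)$ also have norm at most $C/K$. With \eqref{freeze}, it follows that
$V(y)+\M^y\phi_y(h)$ and $(V+\A w)(y+h)$ differ in norm by at most $C_\e/K$.
Quasiconvexity and \eqref{lip} now give
\begin{align*}
I(V)&\le\int_E\int_Qf\bigl(y,V(y)+\M^y\phi_y(h)\bigr)\frac{dh}{|Q|}\,dy\\
&\le\int_Q\int_{\R^d}f\bigl(y+h,(V+\A w)(y+h)\bigr)\,dy\,\frac{dh}{|Q|}
+\frac{C_\e}K ,
\end{align*}
which is \eqref{onestep}.

\emph{Step 3: all blocks.} Let $\Pi_K$ be the multiplier
$\prod_j\varphi(\xi_j/K)$. The symbols $K^{1-\sigma^*}(1-\varphi(\xi_j/K))$ are
bounded in $S^{1-\sigma^*}$, so $\|[\A,\Pi_K]\|\le CK^{\sigma^*-1}$. Fix an
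integer $J\ge2$ and a large $K_0$, and put
\[
G=\frac{12}{\varrho\sigma_*},\qquad K_i=K_0^{G^i},\qquad
\Delta_i=\Pi_{K_{i+1}}-\Pi_{K_i},\qquad \e=\frac{1-\sigma^*}{2G^J}.
\]
The symbols of the $\Delta_i$ are nonnegative with sum at most $1$. Hence, for
some $0\le i_0<J$, we have
$\|\sum_{l\ge0}\Delta_{i_0+lJ}\A u\|\le CJ^{-1/2}$. For $i=i_0+lJ$, set
\[
w_l=(\Pi_{K_{i+J}}-\Pi_{K_{i+1}})u,\qquad V_l=\A(w_0+\dots+w_{l-1}),
\]
so that $V_0=0$. The commutator bounds are summable. Thus $V_l$ and $\A w_l$
are uniformly bounded in $L^2$, and $V_l$ converges to a limit $V_\infty$ with
\[
\|V_\infty-\A u\|\le CJ^{-1/2}+C_{J,K_0}\|u\| .
\]
The frequency supports give $\|\nabla V_l\|\le CK_i^2$,
$\|\A w_l\|_{H^1}\le CK_{i+J}^2$ and $\|w_l\|\le CK_{i+1}^{-\sigma_*/2}$. By
interpolation, $(V_l,w_l)$ satisfies \eqref{block} with $K=K_i$. Summing
\eqref{onestep}, we get
\[
I(\A u)\ge I(0)-C_J/K_0-CJ^{-1/2}-C_{J,K_0}\|u\| .
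\]
Let $k\to\infty$, then $K_0\to\infty$, then $J\to\infty$.
\end{proof}

\begin{theorem}\label{thm:lsc}
Under the hypotheses of Section~\ref{sec:prelim}, the following are equivalent.
\begin{enumerate}
\item[(i)] For all $g$ and $z_a$, the functional $(x,T)\mapsto z[x](T)$ is
sequentially weakly lower semicontinuous on $(g+W_0)\times[a,b]$.
\item[(ii)] For all $y\in P_0$ and $x,z\in\R$, the function $L(y,x,\cdot,z)$ is
$\M^y$-quasiconvex.
\end{enumerate}
If they hold and $L\ge C^{-1}(x^2+|v|^2)-C(1+|z|)$, then $z[x](b)$ attains its
minimum on $g+W_0$.
\end{theorem}

\begin{proof}
Assume (ii). Let $x_k\rightharpoonup x$ and $T_k\to T$, and apply
\eqref{difference} to $x_k$, $x$ and $T_k$. Along a subsequence realizing the
lower limit, the factors $\lambda_k$ converge uniformly to a positive Lipschitz
function $\lambda$. The brackets in \eqref{difference} are bounded in $L^1$,
and bounded below by a fixed integrable function.

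Split the integral with weights $\omega$ and $1-\omega$, where
$\omega\in C_c^\infty(P_0\cap\{t<T\})$ and $0\le\omega\le1$. In the first part
we may replace $\lambda_k$ by $\lambda$ and the argument $x_k$ by $x$, with an
error tending to zero. By \eqref{growth}, we may then replace $x$, $\D x$, $z$
by smooth functions $\tilde x$, $\tilde v$, $\tilde z$, and $x_k-x$ by test
functions, with an arbitrarily small error uniformly in $k$.
Proposition~\ref{prop:key}, applied to
$f(y,v)=\omega\lambda L(y,\tilde x,\tilde v+v,\tilde z)$, shows that the first
part has nonnegative lower limit. The negative part of the lower limit of the
second tends to zero as $\omega$ increases to $1$. This proves (i).

Conversely, suppose that \eqref{jensen} fails for $L(y^0,x_0,\cdot,z_0)$ and
$\M^{y^0}$, at a vector $v^0$ and a polynomial $\phi$. The functional
$w\mapsto D_jw(y_j^0)$ is nonzero and vanishes on constants. So there is a
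smooth $x=x_0+\sum_jw_j(y_j)$ with $x(y^0)=x_0$ and $\D x(y^0)=v^0$. Take
$g=x$, and choose $z_a$ so that $z=z[x]$ equals $z_0$ at time $y_1^0$. Let $U$
be a small box around $y^0$ with closure in $P_0$, let
$\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, and put
\[
u_k=k^{-1}\chi\,\phi(\Theta^k),\qquad
\Theta^k_j(y_j)=\int_{y_j^0}^{y_j}k^{1/\sigma_j(\tau)}\,d\tau .
\]
We claim that
\begin{equation}\label{oscillate}
\D u_k-\chi\,(\M^y\phi)(\Theta^k(y))\longrightarrow0\quad\text{in }L^2(P).
\end{equation}
By Lemma~\ref{lem:reduce} we may use $\Op(\ell_j)$, and write each of its two
terms in Marchaud form. Outside $U$ the result is $O(1/k)$. For $y\in U$, put
$\Lambda=k^{1/\sigma_j(y_j)}$. Then $(\Theta_j^k)'/\Lambda\to1$ at distance
$O(1/\Lambda)$ from $y_j$, and
$|u_k(y)-u_k(y-\tau e_j)|\le Ck^{-1}\min(1,\Lambda|\tau|)$. Substitute
$\tau=\tau'/\Lambda$. A term of order $\sigma\le\sigma_j$ acquires the factor
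$k^{-1}\Lambda^\sigma$, which is $1$ if $\sigma=\sigma_j$ and tends to zero
otherwise. Dominated convergence, first in $\tau'$ and then in $y$, gives
\eqref{oscillate}. In particular, $u_k\rightharpoonup0$ in $W_0$.

For $\xi\ne0$, integration by parts shows that
$e^{i\xi\cdot\Theta^k}\rightharpoonup0$ on $U$. By polynomial approximation
and \eqref{difference}, a subsequence of $z[x+u_k](b)-z(b)$ tends to
\[
\int_U\lambda\bigl[\av{L(y,x,\D x+\chi\,\M^y\phi,z)}-L(y,x,\D x,z)\bigr]dy,
\]
where the mean is taken in the argument of $\phi$ only. By continuity and the
uniform bounds on $\lambda$, this is negative if $U$ is small and $\chi=1$ on
most of $U$. Hence (i) fails.

Finally, under the coercivity assumption, \eqref{difference} with $x=g$ shows
that $z[\cdot](b)$ is bounded below and that minimizing sequences are bounded.
A weak limit of such a sequence is a minimizer by (i).
\end{proof}

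\section{Morrey's problem}

In this section $\M$ is a frozen gradient satisfying the hypothesis
\begin{equation}\tag{H}\label{H}
\text{for some } i\ne j,\quad \sigma_i\ne\sigma_j
\quad\text{and}\quad
\bigl(\,|\theta_i|\ne|\theta_j|\ \text{ or }\ |\theta_i|+|\theta_j|>\pi/2\,\bigr).
\end{equation}

\begin{remark}
Two derivatives with dominant sides and different leading orders satisfy
\eqref{H}. Also, suppose that just one $D_j$ has a dominant side on an interval
where $\sigma_j$ is not constant. Then $\M^y$ satisfies \eqref{H} at some
regular point, whatever the other derivatives are, since with $y_i$ fixed at
most two values of $\sigma_j$ must be avoided.
\end{remark}

After permuting, dilating and reflecting the variables, we may assume that the
two indices are $1$ and $2$, that $\kappa_1=\kappa_2=1$, and that
$\theta_1\ge\theta_2\ge0$. If $\theta_1>\theta_2$, put
$\vartheta=\theta_1-\theta_2$. Otherwise, reflect $y_1$, change the signs of
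$M_2$ and $v_2$, and put $\vartheta=\pi-\theta_1-\theta_2$. In both cases
$0<\vartheta<\pi/2$. With $r_j=|\xi_j|^{\sigma_j}$ and $\xi_1\ge0$, we have
\[
m_1\overline{m_2}=r_1r_2e^{i\vartheta}\ \text{ if }\xi_2\ge0,\qquad
m_1\overline{m_2}=r_1r_2e^{i(\vartheta+2\theta_2)}\ \text{ if }\xi_2\le0 .
\]
We use the notation
\[
c=\cos\vartheta,\qquad
\zeta(v)=e^{i\vartheta/2}v_1-e^{-i\vartheta/2}v_2,\qquad
\delta(\xi)=\frac{|r_1-r_2|}{r_1+r_2},
\]
and identify a function $F:\C\to\R$ with $F\circ\zeta$.

Frequencies with $\xi_1=\xi_2=0$ do not affect $\zeta(\M\phi)$. Omitting them,
write $\phi=2\Re\sum u_\xi e^{i\xi\cdot y}$, where each $\xi$ has $\xi_1>0$, or
$\xi_1=0<\xi_2$. Then
\[
\zeta(\M\phi)=\cP+\overline{\cQ},\qquad
\cP=\sum p_\xi e^{i\xi\cdot y},\qquad \cQ=\sum q_\xi e^{i\xi\cdot y},
\]
with $p_\xi=(e^{i\vartheta/2}m_1-e^{-i\vartheta/2}m_2)u_\xi$ and
$q_\xi=(e^{-i\vartheta/2}m_1-e^{i\vartheta/2}m_2)u_\xi$. Multiplying out gives
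\begin{equation}\label{sector}
\Re(p_\xi\overline{q_\xi})-c|q_\xi|^2
=2\sin\vartheta\,\Im\bigl(e^{-i\vartheta}m_1\overline{m_2}\bigr)|u_\xi|^2\ge0,
\end{equation}
with equality if $\xi_2\ge0$. In that case $|q_\xi|=|r_1-r_2||u_\xi|$ and
$|p_\xi|=|r_1e^{i\vartheta}-r_2e^{-i\vartheta}||u_\xi|$, so that
\begin{equation}\label{ratio}
\delta(\xi)|p_\xi|\le|q_\xi|\le\frac{\delta(\xi)}{\sin\vartheta}\,|p_\xi|
\qquad(\xi_1,\xi_2\ge0).
\end{equation}
For these frequencies we may prescribe $p_\xi$ freely, or else $q_\xi$ if
$\delta(\xi)\ne0$.

By \eqref{sector}, the quadratic form $\Re\zeta^2$ is quasiconvex. We perturb
it with the help of the next lemma, whose proof is the Poisson extension
argument familiar from estimates for the Hilbert transform; see, for instance,
\cite{PW}.

\begin{lemma}\label{lem:green}
If $F\in C^2(\C)$ and, for some constant $\tau>0$,
\begin{equation}\label{suff}
2c\tau F_{\zeta\bar\zeta}\ge|F_{\zeta\zeta}-\tau|^2\quad\text{on }\C,
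\end{equation}
then $F$ is $\M$-quasiconvex.
\end{lemma}

\begin{proof}
Condition \eqref{suff} implies that, for all $p,q\in\C$,
\begin{equation}\label{form}
\mathcal H(p,q):=F_{\zeta\bar\zeta}(|p|^2+|q|^2)+2\Re(F_{\zeta\zeta}\,p\bar q)
\ge2\tau\bigl(\Re(p\bar q)-c|q|^2\bigr).
\end{equation}
Given $\phi$, choose a vector $e$ with $\lambda_\xi=\xi\cdot e>0$ for all
frequencies in the sum. Let $\cP_r$ and $\cQ_r$ be obtained by multiplying the
coefficients by $e^{-r\lambda_\xi}$, and put
$\Psi(r)=\av{F(\zeta_0+\cP_r+\overline{\cQ_r})}$. The functions $\cP_r(y+te)$
and $\cQ_r(y+te)$ are holomorphic in $t+ir$, and derivatives in $t$ have mean
zero. Taking the Laplacian in $(t,r)$ and using \eqref{form} and
\eqref{sector}, we find
\begin{align*}
\Psi''(r)&=4\av{\mathcal H(\partial_r\cP_r,\partial_r\cQ_r)}\\
&\ge8\tau\sum\lambda_\xi^2e^{-2r\lambda_\xi}
\bigl(\Re(p_\xi\overline{q_\xi})-c|q_\xi|^2\bigr)\ge0 .
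\end{align*}
Thus $\Psi$ is convex and tends to $F(\zeta_0)$ at infinity, so
$\Psi(0)\ge F(\zeta_0)$.
\end{proof}

Fix a smooth $\psi$ vanishing on $(-\infty,0]$, with $\psi''$ positive and
nondecreasing on $(0,\infty)$ and equal to $1$ on $[1,\infty)$. Given $R>0$,
choose $\chi_R\in C_c^\infty(\C)$ equal to $1$ for $|\zeta|\le R+1$, and put
\[
H(\zeta)=\tfrac13\chi_R(\zeta)\Re\zeta^3+C_R\,\psi(|\zeta|-R).
\]
We take $C_R$ so large that $H$ is subharmonic and $H_{\zeta\bar\zeta}$ has a
positive lower bound on $\{|\zeta|\ge R'\}$ for each $R'>R$. The Hessian of $H$
is bounded, and $H_{\zeta\zeta}=\zeta$ for $|\zeta|\le R$.

\begin{lemma}\label{lem:perturb}
Let $G$ be smooth with bounded Hessian, let $\omega\in\R$, and suppose that
$2cG_{\zeta\bar\zeta}>|\zeta-\omega|^2$ for $|\zeta|\le R$. Then
$F=\Re\zeta^2+\e H+\e^2G$ is $\M$-quasiconvex for $0<\e<\e_0$, where $\e_0$ does
not depend on the orders.
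\end{lemma}

\begin{proof}
With $\tau=1+\e\omega$ we have, uniformly on $\C$,
\[
\frac{2c\tau F_{\zeta\bar\zeta}-|F_{\zeta\zeta}-\tau|^2}{\e^2}
=\frac{2c\tau}{\e}H_{\zeta\bar\zeta}
+\bigl(2cG_{\zeta\bar\zeta}-|H_{\zeta\zeta}-\omega|^2\bigr)+O(\e).
\]
The term in parentheses is bounded, and is positive on a closed disc of some
radius $R'>R$. The first term is nonnegative, and dominates outside that disc.
So \eqref{suff} holds for small $\e$.
\end{proof}

The next lemma limits the asymmetry of a function with few scales.

\begin{lemma}\label{lem:skew}
For $N\ge1$ and $B>1$ there is $S\ge1$ with this property. Let $Y$ be a real
trigonometric polynomial whose frequencies have $|\xi_1|$ in a union of $N$
intervals $[\lambda_i,B\lambda_i]$, $\lambda_i>0$. Then
$\av{\Phi(-Y/S)}\le\av{\Phi(Y)}$ for every convex $\Phi:\R\to\R$.
\end{lemma}

\begin{proof}
Let $k_0$ be the convolution of $(1+t^2)^{-1}$ with the Fej\'er kernel whose
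Fourier transform is supported in $[-1,1]$. Let $k_1$ be a real even Schwartz
function with $\hat k_1=1$ on $[-B,B]$. For $C$ large, $k=Ck_0-k_1$ is
nonnegative, and $\hat k=-1$ for $1\le|\xi|\le B$. Put
$k^i(t)=\lambda_ik(\lambda_it)$ and
\[
\mu=(\delta_0+k^1)*\dots*(\delta_0+k^N)-\delta_0 ,
\]
where $\delta_0$ is the Dirac mass. This is a positive measure of mass
$S=(1+\|k\|_1)^N-1\ge1$, and $\hat\mu=-1$ on all $N$ intervals and their
reflections. Hence $-Y/S=(\mu/S)*Y$, with convolution in $y_1$. Apply Jensen's
inequality and take the mean.
\end{proof}

No such limit holds for general functions with frequencies near the curve
$\delta=0$. It is important that sums of two frequencies stay much farther from
the curve than the frequencies themselves.

\begin{lemma}\label{lem:peak}
Fix an integer $J\ge1$. For all large $\Lambda$ there is a trigonometric
polynomial $Z_\Lambda(y_1,y_2)$, with frequencies in $(0,\infty)^2$, such that
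\begin{enumerate}
\item[(a)] it has at most $C$ terms, with positive coefficients of sum $J$;
\item[(b)] $\Re Z_\Lambda\ge-2$ everywhere;
\item[(c)] $\delta(\xi)\le C\Lambda^{-J-2}$ and
$\delta(\xi+\xi')\ge C^{-1}\Lambda^{-J}$ for all its frequencies $\xi,\xi'$.
\end{enumerate}
The constant $C$ does not depend on $\Lambda$.
\end{lemma}

\begin{proof}
Put $\rho=\sigma_1/\sigma_2\ne1$, so that the curve is $\xi_2=\xi_1^\rho$. Let
$\rho_0=\min(1,\rho)/2$ and $\rho_2=\rho(\rho-1)/2\ne0$. Fix an integer $m$ with
$m\rho_0\ge J+2$, and let $\mathcal T(t)=1+\rho t+\rho_2t^2+\cdots$ be the
Taylor polynomial of order $m$ of $(1+t)^\rho$.

We construct averages of exponentials $E_1,\dots,E_J$. The number of terms of
$E_j$, counted with repetition, will not depend on $\Lambda$, and its
frequencies will satisfy $\xi_1\sim\Lambda^j$ and
$\xi_2=\xi_1^\rho(1+O(\Lambda^{-J-2}))$. Let
$E_1=e^{i(\Lambda y_1+\Lambda^\rho y_2)}$. Suppose that $w^1,\dots,w^n$ are the
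frequencies of $E_1,\dots,E_{j-1}$. Put $\lambda=\Lambda^j$ and define
$\eta\in\R^{2n}$ by
\[
\eta_l=\frac{w_1^l}{\lambda},\qquad
\eta_{n+l}=\left|\frac1{\rho_2}\Bigl(\frac{w_2^l}{\lambda^\rho}
-\rho\,\frac{w_1^l}{\lambda}\Bigr)\right|^{1/2},\qquad 1\le l\le n .
\]
Then $|\eta|=O(\Lambda^{-\rho_0})$. Take $\mathcal K\subset\R^{2n}$ from
Corollary~\ref{cor:weyl}, with degree $m$ and threshold $1/J$. Let $E_j$ be the
average of $e^{i\xi(k)\cdot y}$ over $k\in\mathcal K$, where
\[
\xi(k)=\bigl(\lambda(1+k\cdot\eta),\ \lambda^\rho\,\mathcal T(k\cdot\eta)\bigr).
\]
The set $\mathcal K$ does not depend on $\Lambda$, so Taylor's theorem gives
the stated form of the frequencies. Put $Z_\Lambda=E_1+\dots+E_J$. Then (a) and
the first part of (c) hold.

Fix $y$. In the polynomial $k\mapsto\xi(k)\cdot y$, the coefficients of $k_l$
and of $k_{n+l}^2$ are
\[
w_1^ly_1+\rho\lambda^{\rho-1}w_1^ly_2
\qquad\text{and}\qquad
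\pm\bigl(w_2^l-\rho\lambda^{\rho-1}w_1^l\bigr)y_2 .
\]
Their sum or their difference is $w^l\cdot y$. Thus, if $|E_j(y)|>1/J$, every
$w^l\cdot y$ is within $1$ of $2\pi\Z$, and hence $\Re E_i(y)\ge0$ for all
$i<j$. Consider the largest $j$ with $|E_j(y)|>1/J$, if there is one. The
earlier terms have nonnegative real part, $|E_j|\le1$, and the later terms have
total modulus at most $1$. If there is no such $j$, then $|Z_\Lambda(y)|\le1$.
This proves (b).

Finally, let $t=\xi_1'/\xi_1\le1$, so that $t\ge\Lambda^{-J}$. For $0<t\le1$ we
have $|(1+t)^\rho-1-t^\rho|\ge|\rho-1|t$. Therefore
$(\xi_1+\xi_1')^\rho/(\xi_2+\xi_2')$ differs from $1$ by at least
$\frac12|\rho-1|\Lambda^{-J}-O(\Lambda^{-J-2})$, which completes (c).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $\M$ satisfy \eqref{H}, and let $N\ge1$. There are $\mu_0>0$
and $f\in C^\infty(\R^d)$, with bounded Hessian, $f\ge|v|^2-C$, $f(0)=0$ and
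$\nabla f(0)=0$, such that
\begin{enumerate}
\item[(i)] $f-\mu_0|v|^2$ is $N$-wave convex for every frozen gradient whose
orders and phases are close enough to those of $\M$;
\item[(ii)] $\av{f(\M\phi)}<f(0)$ for some real trigonometric polynomial
$\phi$, so that $f$ is not $\M$-quasiconvex.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the function.} Take $S$ from Lemma~\ref{lem:skew} with
$B=4^{2/|\sigma_1-\sigma_2|}$. Put $X_*=8S+4$, choose an integer $J\ge X_*+2$,
and let $R=J+1$. Let $h_1$ be a smooth function on $\R$ whose second derivative
is bounded and nonincreasing, with
\[
h_1''(X)=\tfrac2c(1-2X)\qquad\text{for }|X|\le R .
\]
Fix $K\ge\max(2S^2,\sup h_1'')$. Choose a smooth $h$ that vanishes on
$[-2,X_*]$ and satisfies
\begin{gather*}
h''=K\ \text{ on }(-\infty,-3],\qquad h''\ge0\ \text{ on }[-3,-2],\\
-1\le h''<0\ \text{ on }(X_*,X_*+1),\qquad h''=0\ \text{ on }[X_*+1,\infty).
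\end{gather*}

Let $Z_\Lambda$ be given by Lemma~\ref{lem:peak}. By (b),
$h(\Re Z_\Lambda)\le0$. The phases of its terms are equidistributed in a closed
subgroup of a torus of bounded dimension. On a fixed neighbourhood of the
identity in this torus we have $\Re Z_\Lambda\ge J-1$, by (a). By the
pigeonhole principle, the Haar measure of this neighbourhood is bounded below
uniformly over all closed subgroups. Since $h\le h(J-1)<0$ on $[J-1,\infty)$,
there is $\mu>0$, independent of $\Lambda$, such that
\begin{equation}\label{gain}
\av{h(\Re Z_\Lambda)}\le-2\mu J^2 .
\end{equation}
Define
\[
F_\e=\Re\zeta^2+\e H+\e^2\Bigl(\frac{\chi_R|\zeta|^4}{8c}+\mu|\zeta|^2\Bigr),
\qquad F=F_\e+\e^2h(\Re\zeta),
\]
and put $C_0=36S^2/c$. For small $\e$, the three functions
\begin{equation}\label{three}
F_\e,\qquad F_\e+\e^2h_1(\Re\zeta),\qquad F_\e-\e^2C_0\Re\zeta^2
\end{equation}
are quasiconvex by Lemma~\ref{lem:perturb}. Indeed, for $|\zeta|\le R$, the
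quantity $2cG_{\zeta\bar\zeta}$ of that lemma equals $|\zeta|^2+2c\mu$ for the
first and third functions, and $|\zeta-1|^2+2c\mu$ for the second.

\emph{Step 2: $F$ is $N$-wave convex.} We verify \eqref{jensen} at a point
where $\Re\zeta=X_0$.

If $X_0\le-4$, then $h'\le h'(X_0)$ to the left of $X_0$, and $h'\ge h'(X_0)$
to the right, because $K\ge1$. So $h$ lies above its tangent at $X_0$, and
\eqref{jensen} follows from the quasiconvexity of $F_\e$.

If $X_0\ge4$, we argue in the same way with $h-h_1$ and the second function in
\eqref{three}. Here $(h-h_1)''\ge0$ outside $[-3,1]$, while for $-3\le X\le1$,
\[
\int_X^4(h-h_1)''\ge\tfrac2c(4-X)(3+X)\ge0 .
\]
So $h-h_1$ lies above its tangent at $X_0$.

Let $|X_0|\le4$, and let the frequencies of $\phi$ lie on $N$ lines. Put
$Y=\Re\zeta(\M\phi)$. By the choice of $h$,
\begin{equation}\label{bregman}
h(X_0+Y)-h(X_0)-h'(X_0)Y\ge\tfrac K2(Y+8)_-^2-\tfrac12(Y-8S)_+^2 .
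\end{equation}
Split $Y=Y_1+Y_2$, where $Y_1$ contains the frequencies with $\delta\le1/3$,
that is, with $1/2\le r_1/r_2\le2$. On any line through the origin that meets
this set, $r_1/r_2$ is a positive multiple of $|\xi_1|^{\sigma_1-\sigma_2}$. So
Lemma~\ref{lem:skew} applies to $Y_1$. With $\Phi(X)=(X+8)_-^2$, it gives
$\av{(Y_1-8S)_+^2}\le S^2\av{(Y_1+8)_-^2}$. By the triangle inequality,
\begin{equation}\label{tails}
\av{(Y-8S)_+^2}\le2S^2\av{(Y+8)_-^2}+8S^2\av{Y_2^2}.
\end{equation}
For every frequency, $|q_\xi|\ge|r_1-r_2||u_\xi|$ and
$|p_\xi|\le(r_1+r_2)|u_\xi|$. Hence $|p_\xi|\le3|q_\xi|$ when $\delta>1/3$, and
\eqref{sector} yields
\begin{equation}\label{far}
\av{Y_2^2}=\frac12\sum_{\delta>1/3}|p_\xi+q_\xi|^2
\le\frac{18}c\sum\Re(p_\xi\overline{q_\xi})
=\frac9c\av{\Re\bigl(\zeta(\M\phi)^2\bigr)}.
\end{equation}
Since $K\ge2S^2$, inequalities \eqref{bregman}--\eqref{far} show that
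$h(\Re\zeta)+C_0\Re\zeta^2$ satisfies \eqref{jensen} for this point and this
$\phi$. Multiplying by $\e^2$ and adding the third function in \eqref{three},
we obtain \eqref{jensen} for $F$.

\emph{Step 3: $F$ is not quasiconvex.} Let $\e=\Lambda^{-J-1}$ and write
$Z=Z_\Lambda$. Choose $\phi_1$ with $\cP=Z$, and $\phi_2$ with
$\cQ=-\e Z^2/(4c)$. By \eqref{ratio} and Lemma~\ref{lem:peak}, $\phi_1$ has
$\cQ=O(\Lambda^{-J-2})$ and $\phi_2$ has $\cP=O(\e\Lambda^J)$. So
$\phi=\phi_1+\phi_2$ satisfies, uniformly as $\Lambda\to\infty$,
\[
\cP=Z+o(1),\qquad \cQ=-\frac{\e}{4c}Z^2+o(\e).
\]
In particular, $\zeta=\cP+\overline{\cQ}$ takes values in $\{|\zeta|\le R\}$.
All frequencies of $\cP$ and $\cQ$ lie in the open positive quadrant. Thus
their powers have mean zero, and \eqref{sector} is an equality. It follows that
\begin{align*}
\av{\Re\zeta^2}&=2c\av{|\cQ|^2}=\frac{\e^2}{8c}\av{|Z|^4}+o(\e^2),\\
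\e\av{H(\zeta)}&=\e\Re\av{\cP^2\overline{\cQ}+\cP\,\overline{\cQ}^{\,2}}
=-\frac{\e^2}{4c}\av{|Z|^4}+o(\e^2).
\end{align*}
These cancel the quartic term of $F$. By \eqref{gain} and $|Z|\le J$,
\[
\av{F(\zeta)}=\e^2\bigl(\mu\av{|Z|^2}+\av{h(\Re Z)}+o(1)\bigr)
\le-\e^2\bigl(\mu J^2+o(1)\bigr).
\]
Fix $\Lambda$ so large that this is negative and Step~2 applies. Note that $F$
and its gradient vanish at $0$.

\emph{Step 4: conclusion.} Put
$f(v)=F(\zeta(v))+2\mu_0|v|^2+C_1\psi(|v|-R_1)$, with $R_1>\sup|\M\phi|$. For
$\mu_0$ small, (ii) holds. For $C_1$ large, $f\ge|v|^2-C$. The last term is
convex, so $f-2\mu_0|v|^2$ is $N$-wave convex for $\M$. The orders entered
Step~2 only through the bound $4^{1/|\sigma_1-\sigma_2|}\le B$, so this remains
true for nearby orders and the same phases. Changing the phases by at most
$\e'$ preserves $\av{|\M\phi|^2}$, and changes $\M\phi$ in quadratic mean by at
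most $\e'\av{|\M\phi|^2}^{1/2}$. Since $\M\phi$ has mean zero and the Hessian of
$f$ is bounded, $\av{f(v+\M\phi)}$ changes by at most $C\e'\av{|\M\phi|^2}$. For
$C\e'\le\mu_0$ we obtain (i).
\end{proof}

We return to the Herglotz problem. The passage to nonlocality follows the idea
of \cite{Kristensen}.

\begin{theorem}\label{thm:nonlocal}
Suppose that $\M^{y^0}$ satisfies \eqref{H} at some regular point $y^0$. For
every $N\ge1$ and $\omega\in\R$ there is a smooth Lagrangian
$L=L_0(y,v)+\omega z$, satisfying \eqref{growth} and $L_0\ge|v|^2-C$, such that
\begin{enumerate}
\item[(i)] $L_0(y,\cdot)$ is $N$-wave convex for $\M^y$ at every regular $y$;
\item[(ii)] every $v^0\in\R^d$ has a neighbourhood on which $L$ coincides, for
all $y$, $x$ and $z$, with a Lagrangian whose Herglotz functional is weakly
lower semicontinuous for all data;
\item[(iii)] $x=0$ is an extremal, but there are
$u_k\in C_c^\infty(\operatorname{int}P)$, tending to $0$ uniformly and weakly
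in $W_0$, with $\lim z[u_k](b)<z[0](b)$.
\end{enumerate}
In particular, no pointwise condition on $L$ and its derivatives characterizes
weak lower semicontinuity.
\end{theorem}

\begin{proof}
Take $f$ from Theorem~\ref{thm:main} for $\M^{y^0}$. Choose
$\chi\in C_c^\infty(P_0)$, with $0\le\chi\le1$ and $\chi(y^0)=1$, such that
part (i) of that theorem holds for $\M^y$ on the support of $\chi$. Put
\[
L_0(y,v)=\chi(y)f(v)+(1-\chi(y))|v|^2 .
\]
Then (i) holds. Along $x=0$ both $\partial_xL$ and $\partial_vL$ vanish, so
$x=0$ is an extremal. The sequence in (iii) is the one constructed in the proof
of Theorem~\ref{thm:lsc}.

Fix $v^0$. Testing Theorem~\ref{thm:main}(i) with single harmonics of small
amplitude shows that the quadratic form
$Q(v)=\frac12\nabla^2f(v^0)[v,v]-\mu_0|v|^2$ satisfies \eqref{jensen} for each
harmonic. By Parseval's identity, $Q$ is $\M^y$-quasiconvex on the support of
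$\chi$. Let $f_2$ be the second-order Taylor polynomial of $f$ at $v^0$, and put
\[
\tilde f=f_2+\varphi(|v-v^0|/r)\,(f-f_2)+C_1\psi(|v-v^0|-1).
\]
The middle term has Hessian $O(r)$, so $\tilde f-Q$ is convex for small $r$.
Hence $\tilde f$ is $\M^y$-quasiconvex on the support of $\chi$. It equals $f$
near $v^0$, and is bounded below if $C_1$ is large. Replacing $f$ by $\tilde f$
in $L$ and applying Theorem~\ref{thm:lsc}, we obtain (ii).
\end{proof}

\section{Illustrative examples}

In both examples, all the derivatives are left Caputo derivatives, that is,
$\gamma^j=(1,0)$.

\begin{example}
Let $d=2$, $K>4$, and
\[
\dot z(t)=\int_\Omega\Bigl(x^2+(D_1x)^2+(D_2x)^2
+K\log\bigl(1+e^{D_1x\,D_2x}\bigr)-z(t)\Bigr)ds .
\]
The Lagrangian is not convex in $v$ at $v=0$. Here
$\Re(m_1\overline{m_2})=r_1r_2\cos\frac\pi2(\sigma_1\pm\sigma_2)$. If
$\sigma_1+\sigma_2\le1$ on $P$, then $v_1v_2$ is quasiconvex, and so is any
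convex nondecreasing function of it. By Theorem~\ref{thm:lsc}, $z(b)$ has a
minimizer in $g+W_0$ for all data. If instead
$K\cos\frac\pi2(\sigma_1+\sigma_2)<-4$ at some interior point, then a small
multiple of $\cos(y_1-y_2)$ violates \eqref{jensen} at $v=0$, and the
functional is not weakly lower semicontinuous for $g=0$. So the answer depends
on the orders, in contrast with the Riesz case \cite{KS}.
\end{example}

\begin{example}\label{ex:equal}
Let $d=3$, with all orders equal to a constant $\alpha\in(1/2,1)$. Hypothesis
\eqref{H} fails, but $1$-wave convexity still does not imply quasiconvexity.

Reflect $y_1$, put $\vartheta=\pi(1-\alpha)$, and define $\zeta$ with
$-(v_2+v_3)$ in place of $v_2$. By linearity, \eqref{sector} holds for
$\xi_1\ge0$. In the closed positive octant it is an equality, and \eqref{ratio}
holds with $r_2+r_3$ in place of $r_2$. With $R=3$ and $0<\mu<1/(16c)$, let
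\[
F=\Re\zeta^2+\e H+\e^2\Bigl(\frac{\chi_R(\Im\zeta)^4}{6c}+\mu|\zeta|^2\Bigr).
\]
For small $\e$, the computation in Lemma~\ref{lem:perturb} gives \eqref{suff}
at each point, with the variable number $\tau=1+\e\Re H_{\zeta\zeta}$. Hence
$\mathcal H(p_\xi,q_\xi)\ge0$ everywhere, for every frequency. For a plane
wave, the pair $(\partial_r\cP_r,\partial_r\cQ_r)$ is at each point a complex
multiple of one pair $(p_\xi,q_\xi)$, because the symbols are homogeneous of
the same degree. So $\Psi''\ge0$ in the proof of Lemma~\ref{lem:green}, and $F$
is $1$-wave convex.

The frequencies $(1,1,0)$ and $(1,0,1)$ satisfy $r_1=r_2+r_3$. Their sum does
not, since $2^\alpha\ne2$. We may therefore choose $\phi$ with
\[
\cP=e^{i(y_1+y_2)}+e^{i(y_1+y_3)}+O(\e),\qquad
\cQ=-\frac{\e}{2c}\,e^{i(2y_1+y_2+y_3)} .
\]
As in Step~3 of the proof of Theorem~\ref{thm:main},
\[
\av{F(\zeta(\M\phi))}
=\e^2\Bigl(\frac1{2c}-\frac1c+\frac3{8c}+2\mu\Bigr)+o(\e^2)<0=F(0)
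\]
for small $\e$. Thus $F$ is not quasiconvex.
\end{example}

\end{document}
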